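# The Redundancy Required for Chained Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Missing values can be recovered only to the extent that data are redundant. If each Boolean attribute is masked independently with probability $p$, every method of recovery needs $p$ bits of redundancy per attribute. We ask how much more is needed when recovery is done by chaining classical predictors, in the sense of Michael (2014).

For a knowledge base with one predictor per attribute, applied for $d$ rounds, the answer is $p\log^{(d)}(1/p)\pm O(p)$, where $\log^{(d)}$ is the $d$-fold iterated logarithm. It exceeds $p$ for every $d$, yet tends to exactly $p$ as $d$ grows. On a random database, in contrast, one predictor per attribute needs redundancy of order $p\log(1/p)$ at every depth, while two predictors per attribute need only $p$.

## Introduction

An archive holds questionnaires in which each of $n$ yes/no answers has been lost independently with probability $p$. The archivist has one rule per question, which computes its answer from the other answers. A rule fires when the available answers determine its output, and the restored answer may enable further rules. When can whole questionnaires be restored in this way?

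Michael (2014) formalized this process. He showed that a chained policy can outperform every flat one, and distinguished two ways of obtaining such policies. *First learn, then chain* (FLTC) acquires one predictor per attribute and applies these repeatedly. *Simultaneous learning and prediction* (SLAP) acquires new predictors for each layer. His case for SLAP is that chaining can destroy the soundness of imperfectly learned predictors.

Suppose, however, that learning is perfect. The form of a policy may still keep it from using the regularities in the data. We therefore ask: *How redundant must the data be before a given kind of policy can recover them?*

Redundancy is the amount per attribute by which the entropy of a record falls short of its length. The table gives our answers, with $h$ denoting binary entropy.

| Policies | Least redundancy |
|---|---|
| Flat, or chained with each attribute predicted once | $h(\min\{p,1/2\})$ |
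| One predictor per attribute, $d$ rounds | $p\log^{(d)}(1/p)\pm O(p)$, and always above $p$ |
| One predictor per attribute, $d\to\infty$ | $p$ |
| One predictor per attribute, any depth, random database | $\Theta(p\log(1/p))$ as $p\to0$, and always above $p$ |
| Two layers with different predictors, even on a random database | $p$ |

The first and last rows are short reductions to classical coding arguments, and serve as reference points. The middle three are the main results.

The third row may be the least expected. Iterative erasure decoders reach the entropy limit by restoring a symbol from *any one* of several checks. Michael's Lemma 1 shows that a classical predictor cannot even copy a value from either of two attributes. The limit can be reached nonetheless, by a different mechanism.

## Preliminaries and Notation

A ***complete assignment*** is a word $x\in\{0,1\}^n$. Masking a set $E\subseteq[n]$ gives an ***observed assignment***, which we identify with the subcube $x[E]$ of words that agree with $x$ outside $E$. We write $x\oplus S$ for $x$ with the bits in $S$ flipped.

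A ***predictor*** for attribute $i$ is a Boolean function that does not read bit $i$. It predicts a value on an observed assignment if it takes that value on the whole subcube, and abstains otherwise. These are Michael's classical predictors.

A ***policy*** is a sequence of layers, each with at most one predictor per attribute. The predictors of a layer are applied in parallel, and their predictions fill masked attributes only. The ***depth*** is the number of layers, and a policy of depth one is ***flat***. A policy ***recovers*** $x$ from $x[E]$ if it outputs $x$, that is, if it is both sound and complete there. Otherwise it ***fails***.

A ***knowledge base*** $F=(f_1,\dots,f_n)$ has one predictor per attribute. It is ***true at*** $x$ if $F(x)=x$. The policy $F^d$ applies all of $F$ in each of $d$ layers, which we call ***rounds***. Given $F$, $x$ and $E$, put $U_0=[n]$ and
$$E_t=E\cap U_t,\qquad U_{t+1}=\{i\in[n] : f_i(y)\ne x_i\text{ for some }y\in x[E_t]\}.$$

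**Lemma 1 (Rounds of a Knowledge Base).**

*(i) The sets $U_t$ and $E_t$ shrink as $t$ grows and grow with $E$, and $E_t=E_n$ for $t\ge n$.*

*(ii) If $E_d=\emptyset$, then $F^d$ recovers $x$. If any policy of depth $d$ that uses only predictors of $F$ recovers $x$, then $E_d=\emptyset$.*

*(iii) If $E_d=\emptyset$ and $F$ is true at $y\in x[E]$, then $y=x$.*

*Proof.* Part (i) follows by induction on $t$, noting that $E_t$ stays fixed once it repeats.

If $E_d=\emptyset$, then $f_i(x)=x_i$ for all $i\in E$. No wrong value is then ever filled in, and $F^d$ passes through $x[E_1],\dots,x[E_d]$. Conversely, in a recovering run every filled value is correct, so by induction the set still masked after $t$ layers contains $E_t$. This proves (ii).

For (iii), if $y\in x[E_t]$ then $y_i=f_i(y)=x_i$ for $i\notin U_{t+1}$, so $y\in x[E_{t+1}]$. □

We shall often specify a knowledge base by a map $G:\{0,1\}^n\to\{0,1\}^n$. We then set $f_i(y)=G_i(y^{i\leftarrow0})$, where $y^{i\leftarrow0}$ is $y$ with bit $i$ set to $0$. If $i$ is masked and $G_i$ equals $x_i$ throughout the current subcube, then so does $f_i$. If $G$ maps $x$ and its $n$ neighbors to $x$, then $F$ is true at $x$.

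Logarithms are binary, and $\log^{(d)}$ is the $d$-fold iterate of $z\mapsto\max\{1,\log z\}$. We use standard facts about entropy (Cover and Thomas 2006) and the Chernoff–Hoeffding bounds.

Distances are Hamming distances. A ball of radius $w\le m$ in $\{0,1\}^m$ has at most $(\mathrm em/w)^w$ words. A coloring of words is ***$w$-separating*** if distinct words within distance $w$ get different colors. A greedy one uses no more colors than there are words in such a ball. Under it, a word within distance $w/2$ of $y$ is the unique word of its color nearest to $y$.

## Measuring What a Policy Needs

An ***environment*** is a distribution of $x\in\{0,1\}^n$, and its ***redundancy*** is $1-H(x)/n$. Unless stated otherwise, $E$ is independent of $x$ and contains each attribute independently with a fixed probability $p\in(0,1)$.

**Definition 1 (Required Redundancy).** *The **required redundancy** of a class of policies is the infimum of all $r$ such that, as $n\to\infty$, there are environments of redundancy at most $r$ on which policies of the class fail with probability $o(1)$. For the policies $F^d$ we denote it by $\rho_d(p)$.*

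If a policy fails with probability $\varepsilon$, Fano's inequality gives $H(x\mid x[E])\le\varepsilon n+1$. The observation carries at most $(1-p)n$ bits about $x$, so the redundancy $r$ satisfies
$$r\ge p-\varepsilon-1/n. \tag{1}$$

For upper bounds it is convenient to supply redundancy from outside. A ***source*** is a joint distribution of an assignment to $\nu$ attributes and a masked set. We view $L$ independent copies of it as one assignment to $\nu L$ attributes. The ***uniform source*** is a fair bit masked with probability $p$.

**Definition 2 (Hint Schemes).** *A **hint scheme** consists of knowledge bases $F_1,\dots,F_N$ and a map $g$ from complete assignments to $[N]$. It **succeeds in $d$ rounds** on $(x,E)$ if $F_{g(x)}$ is true at $x$ and $F_{g(x)}^d$ recovers $x$. A rate $r$ is **attainable in $d$ rounds** for a source if, for all large multiples $L$ of some fixed integer, there is a scheme for $L$ copies with $N\le2^{rL}$ that succeeds with probability $1-2^{-\Omega(L)}$.*

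The hint $g(x)$ does not depend on the mask.

**Lemma 2 (From Blocks and Hints to Environments).**

*(i) Suppose that for all large multiples $L$ of a fixed integer, some policy fails with probability $2^{-\Omega(L)}$ on an environment with $L$ attributes and redundancy at most $r+o(1)$. Then for all large $n$, parallel copies of such a policy fail with probability $o(1)$ on an environment with $n$ attributes and redundancy at most $r+o(1)$. Each predictor reads $O(\log n)$ attributes.*

*(ii) If $r$ is attainable in $d$ rounds for the uniform source, then $\rho_d(p)\le r$.*

*Proof.* For (i), take $\lfloor n/L\rfloor$ independent copies, with $L=\Theta(\log n)$ large enough for a union bound. Make the leftover attributes, and their predictors, constant.

For (ii), let the scheme fail with probability $\varepsilon$. Hints of probability below $1/(2N)$ have total probability below $1/2$. So some hint of probability at least $1/(2N)$ has conditional failure probability at most $2\varepsilon$. The uniform distribution on the words with that hint has entropy at least $L-\log N-1$. Apply (i). □

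Our upper bounds on required redundancy thus use predictors that can be tabulated, and evaluated on observed assignments, in polynomial time. The lower bounds allow arbitrary predictors.

A ***random database*** of redundancy $r\in(0,1)$ is a list of $\lceil2^{(1-r)n}\rceil$ independent uniform words, from which $x$ is drawn uniformly. With high probability no word occurs more than $n^2$ times, so this environment has redundancy $r+o(1)$. Its predictors may depend on the list and scan it.

Call a policy ***single-pass*** if each attribute has a predictor in at most one layer.

**Theorem 3 (One Pass Is Error Correction).** *Flat policies and single-pass policies both require redundancy exactly $h(\min\{p,1/2\})$.*

*Proof.* Put $\bar p=\min\{p,1/2\}$. Let a single-pass policy fail with probability $\varepsilon\le p/2$. Then every attribute $i$ has a predictor $P_i$. Let $J_i$ be the set of attributes whose predictors lie in earlier layers.

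If $i\in E$ and the policy recovers $x$, then $P_i$ equals $x_i$ throughout $x[E\setminus J_i]$. This last event does not depend on whether $i\in E$, so it has probability at least $1-\varepsilon/p$.

Keep each element of $E$ with probability $\bar p/p$ to get a set $S$, and let $y=x\oplus S$. From $y$ and the bits of $x$ in $J_i$ we can evaluate $P_i$ at $x\oplus(S\setminus J_i)$. The chain rule and Fano's inequality give $H(x\mid y)\le nh(\varepsilon/p)$. Hence
$$n\ge H(y)\ge H(x)+nh(\bar p)-nh(\varepsilon/p),$$
which is the lower bound.

For $p\ge1/2$ a constant environment matches it. Otherwise take a random database with $r>h(p')$, where $p<p'<1/2$, and let $G(y)$ be the entry nearest to $y$. Except with probability $2^{-\Omega(n)}$, we have $|E|\le p'n$ and no other entry lies within distance $p'n+2$ of $x\oplus E$. For every $S\subseteq E$, all other entries are then farther than $|S|+2$ from $x\oplus S$. So $G$ equals $x$ on $x[E]$ and on the neighbors of $x$. Apply Lemma 2(i). □

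**Proposition 4 (Two Predictors per Attribute).** *On a random database with $r>p$, a policy of depth two fails with probability $2^{-\Omega(n)}$. Policies of depth two therefore require redundancy exactly $p$.*

*Proof.* Except with probability $2^{-\Omega(n)}$, the only entry in $x[E]$ is $x$. In the first layer let $P_i(y)=0$ exactly when $y^{i\leftarrow0}$ is an entry. This fills every masked $1$. It fills no masked $0$ wrongly, since there $P_i(x)=0$. The second layer does the same with $0$ and $1$ exchanged. Apply Lemma 2(i) and (1). □

For the database $\{000,111\}$, for example, the first layer predicts the disjunction of the other attributes and the second their conjunction. A knowledge base cannot hold both rules. We now determine what that restriction costs.

## What Is a Round Worth?

### Redundancy That Is Necessary

A knowledge base that copes with missing values must also cope with certain wrong ones.

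**Lemma 5 (Guessing from a Corrupted Observation).** *For every knowledge base $F$ and $t\ge0$, there is a map $W_t$ from observed to complete assignments with the following property. For all $x$ and $E$, all $B\subseteq E$ and all $S\subseteq E_t\setminus B$, the word $W_t\big((x\oplus S)[B]\big)$ agrees with $x$ outside $U_{t+1}$.*

*Proof.* Fill the masked set $B$ with zeros to get $y^0$. Obtain $y^{s+1}$ from $y^s$ by overwriting its bits in $B$ with those of $F(y^s)$. Output $F(y^t)$.

It suffices to show that $y^s\in x[E_s]$ for $s\le t$. This is clear for $s=0$. If it holds for some $s<t$, then $y^{s+1}$ differs from $x$ only within $S\cup(B\cap U_{s+1})$, which is contained in $E_{s+1}$. □

To use the lemma, fix $0<\delta\le p$ and ***split*** $E$ at random. Each element goes independently to a set $M$ with probability $\delta/p$, and to $B$ otherwise. Put
$$q=1-p+\delta,\qquad\theta=\delta/q.$$
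Given $x$ and $B$, each attribute outside $B$ lies in $M$ independently with probability $\theta$.

**Theorem 6 (Lower Bound for $d$ Rounds).** *For all $d\ge1$ and $0<\delta\le p<1$,*
$$\rho_d(p)\ge p+\delta\big(\log^{(d)}(1/\theta)-10\big).$$
*In particular, $\rho_d(p)\ge p\log^{(d)}(1/p)-9p$, and $\rho_d(p)>p$.*

*Proof.* The last two claims follow by taking $\delta=p$ and by taking $\delta$ small.

Let $F^d$ fail with probability $\varepsilon\le p\theta$ on an environment of redundancy $r$. Define
$$a_t=\frac{\mathbb E|E_t|}{pn},\qquad \Delta_t=a_t-a_{t+1},\qquad u_t=\frac1{\max\{a_t,\theta\}},$$
and let $A=9+(r-p+\varepsilon+1/n)/\delta$. Then $A\ge9$ by (1), and $a_0=u_0=1$. Also $a_d\le\varepsilon/p$, so $u_d=1/\theta$.

Let $M_t=M\cap E_t$ and $Z_t=(x\oplus M_t)[B]$. Note that $\mathbb E|M_t|=\delta a_tn$. We bound $H(x\mid Z_t)$ from both sides.

*From below.* The pair $(x,Z_t)$ and the triple $(x,B,M_t)$ determine each other, and $Z_t$ determines $B$. Thus
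$$H(x\mid Z_t)=H(x)+H(M_t\mid x,B)-H(Z_t\mid B).$$
Given $x$ and $B$, the event $M_t=S$ implies $S\subseteq M$, so it has probability at most $\theta^{|S|}$. Moreover $H(Z_t\mid B)\le qn$. Therefore
$$H(x\mid Z_t)/n\ge p-\delta-r+\delta a_t\log(1/\theta).\tag2$$

*From above.* If $S\subseteq T\subseteq[n]$ are random sets with $\mathbb E|S|=sn$ and $\mathbb E|T|\le\tau n$, then
$$H(S\mid T)\le sn\log(\mathrm e\tau/s).\tag3$$
This follows from subadditivity over coordinates, the bound $h(v)\le v\log(\mathrm e/v)$, and the log-sum inequality.

Let $D_t=M_t\setminus M_{t+1}$. Let $T_t$ be the set of attributes outside $B$ on which $W_t(Z_t)$ differs from $Z_t$. This set is a function of $Z_t$, and by Lemma 5,
$$D_t\subseteq T_t\subseteq D_t\cup(U_{t+1}\setminus B).$$
Since $U_{t+1}$ grows with $E$,
$$\Pr[i\in U_{t+1}\setminus B]\le q\Pr[i\in U_{t+1}\mid i\in E]=\frac qp\Pr[i\in E_{t+1}].$$
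Hence $\mathbb E|T_t|\le(\delta+qa_{t+1})n\le2qn/u_{t+1}$. Applying (3) to $D_t\subseteq T_t$ and to $M_t\subseteq[n]\setminus B$ gives
$$H(D_t\mid Z_t)\le\delta n\big(\Delta_t\log(1/\theta)-\Delta_t\log u_{t+1}+\log(2\mathrm e)\big),$$
$$H(M_t\mid B)\le\delta n\big(a_t\log(1/\theta)+\log\mathrm e\big).$$
Here we used $v\log(c/v)\le\log c$ for $v\le1$ and $c\ge\mathrm e$.

Now $(Z_t,D_t)$ determines $Z_{t+1}$, and $(Z_t,M_t)$ determines $x[B]$. So
$$H(x\mid Z_t)\le H(D_t\mid Z_t)+H(D_{t+1}\mid Z_{t+1})+H(M_{t+2}\mid B)+H(x\mid x[B]).$$
The last term is at most $H(x\mid x[E])\le\varepsilon n+1$, because $x[E]$ arises from $x[B]$ by further independent masking.

*Comparing the bounds.* The multiples of $\log(1/\theta)$ cancel against (2), leaving
$$\Delta_t\log u_{t+1}+\Delta_{t+1}\log u_{t+2}\le A-6+3\log\mathrm e.$$
Since $a_s\log u_s\le a_s\log(1/a_s)<0.54$ for every $s$, we obtain
$$a_t\log u_{t+1}+a_{t+1}\log u_{t+2}\le A.\tag4$$

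Either $a_t=1/u_t$ or $u_{t+1}=u_t$, so in both cases $\log u_{t+1}\le Au_t$. In particular $\log u_1\le A$. Taking $t=0$ in (4), either $u_2=u_1$ or $\log u_2\le u_1(A-\log u_1)$. Both cases give $\log u_2\le2^A$, as $v2^{-v}\le1$ for all $v$.

Let $\tau_0=A+1$ and $\tau_{t+1}=2^{\tau_t}$. Then $u_1\le\tau_1$ and $2Au_2\le\tau_2$. If $2Au_t\le\tau_t$, then $\tau_{t+1}\ge2^A2^{Au_t}\ge2Au_{t+1}$. Hence $1/\theta=u_d\le\tau_d$, and so $\log^{(d)}(1/\theta)\le A+1$. Let $n\to\infty$ and $\varepsilon\to0$. □

### Redundancy That Suffices

The parity of a block restores a masked attribute that is alone in that block. Once most attributes have been restored, the parities of much smaller blocks become cheap to convey. A rule for a smaller block is correct whenever the rule for the enclosing block is, and this lets one predictor play all the roles.

**Theorem 7 (Upper Bound for $d$ Rounds).** *For all $d\ge1$ and $0<p<1$, we have $\rho_d(p)\le p\log^{(d)}(1/p)+O(p)$, with an absolute implied constant.*

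*Proof.* Write $\ell_j=\log^{(j)}(1/p)$. Theorem 3 covers $d=1$. We may assume $d\ge2$ and $\ell_{d-1}\ge16$. Indeed, $\rho_d$ is nonincreasing in $d$, and if $\ell_{d-1}<16$ we can pass to the least $d'\ge1$ with $\ell_{d'}<16$. We build a hint scheme for $n$ copies of the uniform source.

*Blocks.* Put $\lambda_1=1/\ell_{d-1}$, $\lambda_d=p$, and $\lambda_k=1/\ell_{d-k}^2$ for $1<k<d$. Then $1/16\ge\lambda_1\ge\dots\ge\lambda_d$. Let $b_k$ be the largest power of two with $pb_k\le\lambda_k$, so that $b_d=1$.

For $n$ a multiple of $b_1$, level $k$ divides the attributes into $n_k=n/b_k\le2pn/\lambda_k$ consecutive blocks of size $b_k$. Let $\pi_k(y)\in\{0,1\}^{n_k}$ list the parities of $y$ on these blocks.

Call $i\in E$ ***$k$-crowded*** if its block at level $k$ contains another element of $E$. The expected number of such attributes is at most $\lambda_kpn$. Put $w_1=(1+1/\ell_d)pn$ and $w_{k+1}=2\lambda_kpn$. Except with probability $2^{-\Omega(n)}$, we have $|E|\le w_1$, and for each $k<d$ at most $w_{k+1}$ attributes are $k$-crowded. Assume this, and let $\mathcal Y$ consist of $x[E]$ and the neighbors of $x$.

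*The hint.* It gives a color of $\pi_k(x)$ for each $k$.

At level 1, color the words independently at random with $\lceil2^{3pn}V\rceil$ colors, where $V$ is the size of a ball of radius $w_1$ in $\{0,1\}^{n_1}$. We have $|\mathcal Y|\le2^{2pn}+n$. So except with probability $2^{-\Omega(n)}$, no other word with the color of $\pi_1(x)$ lies within distance $w_1$ of $\pi_1(y)$ for any $y\in\mathcal Y$. Fix the coloring by averaging, and assume this event too. This color takes at most
$$3pn+w_1\log(2\mathrm e/\lambda_1)+1=(\ell_d+O(1))\,pn$$
bits.

At level $k\ge2$, use a $4w_k$-separating coloring. Its color takes at most
$$8\lambda_{k-1}pn\log\frac{\mathrm e}{4\lambda_{k-1}\lambda_k}\le32\lambda_{k-1}\ell_{d-k+1}\,pn$$
bits. This is $32pn$ for $k=2$ and $32pn/\ell_{d-k+1}$ for $k>2$. The denominators at least double at each step, so the sum is $O(pn)$.

*The predictors.* On input $y$, let $v_k$ be the word of the $k$-th hinted color nearest to $\pi_k(y)$. Start with $k=1$. While $k<d$ and $v_k$ is within distance $w_{k+1}$ of $\pi_k(y)$, increase $k$. At the final level $k$, let $G_i(y)$ be the value of bit $i$ that gives its block the parity prescribed by $v_k$, the other bits being read from $y$.

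*Correctness.* We claim that for $y=x\oplus S\in\mathcal Y$, every level $k$ reached has $v_k=\pi_k(x)$. At level 1 this was arranged above. Suppose it holds at level $k$ and the loop continues. If $S\subseteq E$, each element of $S$ that is not $k$-crowded changes the parity of its own block, so there are at most $w_{k+1}$ such elements. Thus $|S|\le2w_{k+1}$, which also holds for neighbors of $x$. The separating coloring then gives $v_{k+1}=\pi_{k+1}(x)$.

Next we show by induction that for $1\le t\le d$, every element of $E_t$ is $t$-crowded. For $y\in x[E_{t-1}]$ the loop reaches a level $k\ge t$. This is trivial for $t=1$, and otherwise follows from $|E_{t-1}|\le w_t\le\dots\le w_2$. An attribute $i\in E_{t-1}$ that is not $t$-crowded is not $k$-crowded, so $G_i(y)=x_i$. Hence $i\notin E_t$.

No attribute is $d$-crowded, so $E_d=\emptyset$. On $x$ and its neighbors the loop reaches level $d$ and returns $x$, so the knowledge base is true at $x$. Apply Lemma 2(ii). □

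By Theorems 6 and 7, coming within a constant factor of the entropy limit takes $\log^*(1/p)\pm O(1)$ rounds.

## Can the Entropy Limit Be Reached?

We now remove the constant factor altogether. The argument works for any source whose values are ***missing at random*** (Rubin 1976), meaning that the probability of masking exactly $E$ depends only on the values outside $E$.

Fix such a source on $\nu$ attributes. Let $\mu$ be the distribution of $x$, and write $\sigma=x[E]$. Then $\Pr[x\mid\sigma]=\mu(x)/\mu(\sigma)$, so
$$H^*:=H(x\mid\sigma)=H(\mu)+\mathbb E\log\mu(\sigma).$$

Given a hint scheme, we run it on many blocks and withhold part of each block's hint. All blocks guess the withheld part, trying its possible values in a common order. Blocks that guess correctly get completed. Their completion is visible to the predictors, and signals that the remaining blocks should try the next value. The difficulty is that a classical predictor must be correct on every filling of the masked values, so no filling may give a misleading signal.

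**Lemma 8 (Shortening a Hint).** *For every $\gamma>0$ there is $\beta>0$ such that, if $r\ge H^*+3\gamma$ is attainable in finitely many rounds, then so is $r-\beta$.*

*Proof.* For $L$ copies of the source, let
$$T=\{x:\mu^L(x)\ge2^{-L(H(\mu)+\gamma)}\}.$$
By Hoeffding's inequality there is $c\in(0,\gamma]$, depending only on $\gamma$ and the source, such that each of the events
$$x\notin T,\qquad\mu^L(\sigma)>2^{L(H^*-H(\mu)+\gamma)}$$
has probability at most $2^{-cL}$. Outside the second event, $|\sigma\cap T|\le2^{L(H^*+2\gamma)}$.

Set $\beta=c/4$, and choose $\epsilon>0$ with $10\epsilon(c/2+\nu)\le c/8$. Fix a sufficiently large $L$, and an *inner* scheme of rate $r$ for $L$ copies that uses $d$ rounds. Add unused hints so that there are $N=2^{\lceil rL\rceil}$ in all. Put $K=2^{\lfloor cL/2\rfloor}$.

To each hint $j$ attach the ***class***
$$C_j=\{x\in T:g(x)=j\text{ and }F_j(x)=x\}.$$
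The classes are disjoint, so the expected number of them that meet $\sigma$ is at most
$$2^{-cL}N+2^{L(H^*+2\gamma)}\le2\cdot2^{-cL}N.\tag5$$

*Blocks.* Take $m$ blocks of $L$ copies each, and let $m\to\infty$. For each block $b$ independently, arrange the $N$ hints uniformly at random in a table with $N/K$ rows and $K$ columns. The row and column of $b$ are those of its hint $g(x_b)$. Let $F_{b,k}$ and $C_{b,k}$ be the knowledge base and the class in column $k$ of that row. Let $J_k$ be the set of blocks whose column is $k$.

Call $b$ ***faulty*** if $x_b\notin T$ or the inner scheme does not succeed on it. Call $b\notin J_k$ a ***$k$-impostor*** if its observation $\sigma_b$ meets $C_{b,k}$.

The column of $b$ is uniform and independent of $(x_b,\sigma_b)$. For large $L$, a block is faulty with probability at most $\epsilon/2$. Every other cell of its row holds a hint that is uniform among the remaining $N-1$. So by (5), a block is a $k$-impostor with probability at most $4\cdot2^{-cL}\le\epsilon/(2K)$.

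Put $s=m/K$. Except with probability $2^{-\Omega(m)}$, the following hold for every $k$:

- $(1-\epsilon)s\le|J_k|\le(1+\epsilon)s$;
- at most $\epsilon s-1$ blocks of $J_k$ are faulty;
- there are at most $\epsilon s-1$ $k$-impostors.

Fix the tables by averaging, and assume these three properties.

*The hint.* The new hint has three parts:

- the row of each block;
- the color of each $J_k$, under a $10\epsilon s$-separating coloring of the subsets of $[m]$;
- the color of the whole assignment $x$, under a $10\epsilon m$-separating coloring in which distance counts differing blocks.

Its length is at most
$$m\log\frac NK+10\epsilon m\log\frac{\mathrm eK}{10\epsilon}+10\epsilon m\Big(\log\frac{\mathrm e}{10\epsilon}+\nu L\Big).$$
Divided by $mL$, this is $r-c/2+10\epsilon(c/2+\nu)+O(1/L)$, which is at most $r-\beta$ for large $L$. Algorithm 1 defines the knowledge base that the new hint selects.

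> **Algorithm 1** The map $G$, on input $y$
>
> 1. For $k=1,\dots,K$:
>    - Compute $I_k=\{b:y_b\in C_{b,k}\}$.
>    - If $|I_k|\ge(1-2\epsilon)s$, then *test $k$ passes*. Find the set of the $k$-th hinted color nearest to $I_k$, and give its blocks the label $k$.
>    - Otherwise give the label $k$ to all unlabeled blocks, output $F_{b,\mathrm{label}(b)}(y_b)$ on each block $b$, and stop.
> 2. If every test passes, output the assignment of the last hinted color nearest to $y$.

*No signal misleads.* Let $y$ lie in $x[E]$ or be a neighbor of $x$. All but at most one of the blocks in $I_k\setminus J_k$ are $k$-impostors, so $|I_k\setminus J_k|\le\epsilon s$. If test $k$ passes, then $|I_k\cap J_k|\ge(1-3\epsilon)s$, and so $|J_k\setminus I_k|\le4\epsilon s$. The two sets are within distance $5\epsilon s$, and the set found is exactly $J_k$.

Suppose that every test passes. If $y\in x[E]$, then each non-faulty $b\in J_k\cap I_k$ has $y_b=x_b$, by Lemma 1(iii). So $y$ differs from $x$ in at most $5\epsilon m$ blocks, as is also true of neighbors of $x$. Hence $G(y)=x$.

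*The signals arrive.* A non-faulty $b\in J_k$ has $x_b\in C_{b,k}$. Thus test $k$ passes whenever $y$ agrees with $x$ on all but at most one of the non-faulty blocks of $J_k$. In particular $G$ maps $x$ and its neighbors to $x$, so the knowledge base is true at $x$.

We claim that after $kd$ rounds, all non-faulty blocks of $J_1\cup\dots\cup J_k$ are complete. Assume this for $k-1$. From then on, tests $1,\dots,k-1$ pass for every $y$ in the current subcube. A block $b\in J_k$ therefore receives the label $k$, *whether or not test $k$ passes*. The output on $b$ is either $F_{b,k}(y_b)$ or $x_b$. So whenever the inner predictor of a masked attribute of $b$ is correct throughout the current subcube, the new predictor is too. By monotonicity, $d$ further rounds complete every non-faulty block of $J_k$.

After $Kd$ rounds all tests pass throughout the current subcube, and one more round recovers $x$. □

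**Theorem 9 (One Predictor per Attribute Reaches the Limit).** *For every source whose values are missing at random, every rate above $H(x\mid x[E])$ is attainable in finitely many rounds, and no rate below it is. In particular, for every $0<p<1$,*
$$\lim_{d\to\infty}\rho_d(p)=p.$$

*Proof.* The rate $\nu$ is attainable in one round, with $x$ itself as the hint and constant predictors. For any $\gamma>0$, finitely many applications of Lemma 8 bring the rate below $H^*+3\gamma$. Conversely, Fano's inequality shows that a hint permitting recovery of $L$ copies has at least $LH^*-o(L)$ bits. The uniform source has $H^*=p$, so the last claim follows from Lemma 2(ii) and (1). □

## Typical Databases

The environments above were built to suit their predictors. Most databases admit no comparable knowledge base, however it is chosen and however long it is chained.

**Theorem 10 (A Barrier at Every Depth).** *Let $0<\delta\le p/3$, and let $r\in(0,1)$ satisfy*
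$$r<p-\delta+\frac\delta6\log\frac{1-p+\delta}\delta.$$
*With probability $1-o(1)$, a random database of redundancy $r$ is such that every policy whose predictors come from a single knowledge base fails with probability $1-o(1)$.*

Taking $\delta=p/3$ covers all $r\le\frac p{18}\log(1/p)$. Taking $\delta$ small covers some $r>p$, for every $p$.

*Proof.* Split $E$ into $B$ and $M$ as before. Put
$$j=(p-\delta)n/6+n^{2/3},\qquad k=\lfloor\delta n/6-n^{2/3}\rfloor.$$
Let $\Lambda(B,v)$ be the set of words that differ from $v$ in at most $j$ places of $B$ and in exactly $k$ places outside $B$. Its size $V_B$ does not depend on $v$. By the Chernoff bound, with probability $1-o(1)$ each of these $4^n$ sets contains at most $n^2\max\{1,2^{-rn}V_B\}$ entries. Fix such a database and any knowledge base $F$. By Lemma 1 it suffices to consider $F^n$.

Given $B$ and $t$, consider pairs $(x,S)$ of an entry and a $k$-element set disjoint from $B$. Call such a pair ***admissible*** if $W_t((x\oplus S)[B])$ differs from $x$ in at most $j$ places of $B$.

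*Recovery produces an admissible pair.* Suppose that $E_n=\emptyset$ and $|E|\ge pn/6$; the second condition holds with probability $1-o(1)$. Let $t<n$ be the first index with $|E_{t+1}|<pn/6$, so that $|E_t|\ge pn/6$. The index $t$ does not depend on the split. By Hoeffding's inequality, except with probability $o(1)$ uniformly in $F$,
$$|M\cap E_t|\ge k\quad\text{and}\quad|B\cap E_{t+1}|\le j.$$
By Lemma 5, any $k$-element set $S\subseteq M\cap E_t$ then makes $(x,S)$ admissible.

*Admissible pairs are scarce.* Fix $B$ and $t$. There are $2^{n-|B|}$ observed assignments $Z$ with masked set $B$. An admissible pair that produces $Z$ has $x\in\Lambda(B,v)$, where $v$ is $Z$ filled in from $W_t(Z)$. Moreover $x$ and $Z$ determine $S$. So there are at most $2^{n-|B|}n^2\max\{1,2^{-rn}V_B\}$ admissible pairs.

Given $B$, the probability that a specified entry is drawn and a specified $S$ lies in $M$ is at most $2^{-(1-r)n}\theta^k$. The probability that this happens for some admissible pair and some $t<n$ is therefore at most
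$$n^3\,\theta^k\,2^{-|B|}\max\{2^{rn},V_B\}.\tag6$$

With probability $1-o(1)$, the size of $B$ is within $n^{2/3}$ of $(p-\delta)n$. In that case
$$\frac1n\log V_B\le(p-\delta)h(1/6)+\frac\delta6\log\frac{6\mathrm e}\theta+o(1).$$
The two alternatives in (6) thus have exponential rates at most
$$r-(p-\delta)-\frac\delta6\log\frac1\theta\qquad\text{and}\qquad\frac\delta6\log(6\mathrm e)-(p-\delta)\big(1-h(1/6)\big).$$
The first is negative by hypothesis. Since $p-\delta\ge2\delta$, the second is at most $\delta(0.672-2\cdot0.349)<0$. So recovery has probability $o(1)$. □

Chaining still helps on such databases. Let $z(p)=\frac{1+p}2\,h\big(\frac p{1+p}\big)$. This is below $1$ for every $p<1$, and is asymptotic to $h(p)/2$ as $p\to0$.

**Theorem 11 (Recovery on Typical Databases).** *If $z(p)<r<1$, then with probability $1-o(1)$ a random database of redundancy $r$ has a knowledge base $F$ for which $F^n$ fails with probability $o(1)$.*

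*Proof.* Call a word *balanced* if, in every prefix, the number of ones is within $n^{2/3}$ of half the length. Call a balanced word $c$ an *$i$-witness* for $y$ if $c_i=0$, $c_j\le y_j$ for $j<i$, and $c_j=y_j$ for $j>i$. Let $f_i(y)=0$ exactly when some entry is an $i$-witness for $y$.

With probability $1-o(1)$, the word $x$ is balanced and the following hold for every $i$. There are $(1+p)i/2+o(n)$ positions before $i$ that are masked or hold a $1$, and there are $p(n-i)+o(n)$ masked positions after $i$. The number of words that are $i$-witnesses for some $y\in x[E]$ is then at most
$$2^{z(p)i+p(n-i)+o(n)}\le2^{z(p)n+o(n)}.$$
Here $z(p)\ge p$ because $h(v)\ge2v$ for $v\le1/2$. As $r>z(p)$, with probability $1-o(1)$ no other entry is such a word for any $i$.

The first round then fills every masked $1$. Afterwards, if $i$ is the last masked position, $x$ is an $i$-witness for every word of the current subcube, so $i$ is filled next. Thus $E_t$ eventually becomes empty, and $E_n=\emptyset$ by Lemma 1(i). Markov's inequality gives the statement about the database. □

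## Applications and Implications

The lower bounds hold for every knowledge base, and hence for the output of every learning algorithm. They give a reason to go beyond FLTC that survives perfect learning. For every $p$, Proposition 4 and Theorem 10 provide databases that two layers of different predictors almost always recover, and that one predictor per attribute almost never recovers. SLAP policies have room for the second predictor. Our upper bounds concern existence only, and we do not claim that a particular learner finds the predictors.

Hints can be read as derived attributes that are added to each record and never masked. The proof of Theorem 7 does not use the distribution of $x$, so $(\log^{(d)}(1/p)+O(1))pn$ such attributes make any environment recoverable in $d$ rounds. For records made of many independent copies of a source, Theorem 9 says that a knowledge base needs asymptotically no more derived attributes than an unrestricted recovery procedure.

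Finally, the policy in Michael's original separation is single-pass, and its masks are correlated. Theorem 3 shows that under independent masking such policies save no redundancy over flat ones. The savings come from letting an attribute be predicted again after an abstention.

## Conclusions and Related Work

We have determined the redundancy needed to chain one predictor per attribute, to within $O(p)$ at every depth and exactly in the limit.

The framework is due to Michael (2014), building on Valiant (2000) and Michael (2010). That work separates flat from chained policies qualitatively, and compares the orderings of a fixed set of predictors. Proposition 4 is a simple instance of the observation (Michael 2008) that chained classical predictors can simulate rules that respond to what is known. We know of no earlier bounds on the redundancy that these policies require.

Classical predictors are known in circuit theory as hazard-free extensions (Ikenmeyer et al. 2019). The closest coding result for them that we know is by Bund, Lenzen, and Medina (2026). They bound the size of integer encodings from which one application of such an extension recovers an interval. Their setting involves neither random masking nor iteration.

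The values $h(p)$ and $p$ are the redundancies of the binary symmetric and erasure channels (Shannon 1948; Elias 1955), and the random coding in Theorem 3 and Proposition 4 is classical. Luby et al. (2001) reach the erasure limit by iterating parity rules, with several rules available for a symbol. Theorem 9 reaches it with one, and Theorem 10 shows that this restriction has a real cost.

Hints adapt the binning of Slepian and Wolf (1973) and the colorings of Witsenhausen (1976). Lemma 8 uses concatenation (Forney 1966). Its reliance on mere consistency with an observation parallels the erasures-only decoding of Csiszár and Narayan (1995). Block parities of the kind used in Theorem 7 appear in error-locating codes (Wolf and Elspas 1963) and in information reconciliation (Brassard and Salvail 1993). An iterated-logarithm tradeoff between rounds and cost is known in a different model, for sparse set disjointness (Sağlam and Tardos 2013).

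Two gaps remain. We do not know how fast $\rho_d(p)$ approaches $p$, and the number of rounds in our construction is enormous. For random databases, Theorems 10 and 11 differ by a factor that tends to nine as $p\to0$. The value $z(p)$ is the conditional entropy of a fair bit sent through a Z-channel. If it is the true threshold, then flat policies, single knowledge bases and unrestricted policies correspond on typical data to the symmetric, Z and erasure channels, respectively.
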